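# Reserve Prices for Hybrid Spectrum Markets: A Polylogarithmic Approximation in Polynomial On-line Time under Independent Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid spectrum market serves contract users and spot users on a common conflict graph. Gao, Shou, Chen and Huang derived its optimal policy, which solves a maximum weight independent set problem for every idle spectrum. Their polynomial-time substitute can lose a factor linear in the number of users. We show that, after an unrestricted off-line computation, a polylogarithmic factor suffices on every graph when valuations are independent across users. Our mechanism is truthful for each spectrum and allocates in linear time. It earns an $\Omega(\log\log\chi/\log^2\chi)$ fraction of the optimal welfare gain over leaving the spectrum unused, where $\chi$ is the fractional chromatic number. Contracts may be soft or hard. The result extends to a hidden common quality with $Q$ values at $Q$ times the cost. It also extends, up to a small additive error, to bounded valuations that increase with a continuous quality. The order of the ratio is optimal among one-round priority policies with polynomially many tables.

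## 1. Introduction

### 1.1. Background and Motivations

Users who do not interfere can share a channel. Efficient allocation is therefore a maximum weight independent set (MWIS) problem, and it recurs whenever valuations change. The graph and the valuation distribution change much more slowly, so a regulator can afford a long off-line computation but only a short on-line one.

Gao et al. (2016) use this division in a market with futures contracts and spot transactions. Their Theorem 1 says that an optimal policy subtracts precomputed shadow prices from the users' weights and then selects an MWIS. This leaves an NP-hard problem in the on-line stage.

They therefore also analyze the policy with an approximate MWIS algorithm, while keeping the off-line stage exact. Their welfare bound is the algorithm's mean approximation ratio plus corrections for the contracts. That ratio can be very small. On a star whose center is slightly heavier than each of its $\Delta$ leaves, their greedy algorithm earns about $1/\Delta$ of the optimum.

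### 1.2. Market Model and Problem Formulation

We keep their market, their objective and their allowance of unrestricted off-line computation.

**Problem 1.** How much of the optimal welfare can be retained on an arbitrary conflict graph, if the stored policy has polynomial size and each auction is truthful and runs in polynomial time?

### 1.3. Solutions and Contributions

We compute personal *reserve prices* off-line. On-line, a user is served if it meets its reserve and outbids every neighbor that meets its own. Table 1 compares the guarantees. There $V$ is the user set, $\Delta$ is the maximum degree, and $\chi\le\Delta+1\le|V|$ is the fractional chromatic number.

**Table 1. Worst-case guarantees on general graphs with independent valuations**

| Solution | On-line allocation | Fraction of optimal gain |
|---|---|---|
| Gao et al., Theorem 1 | NP-hard | $1$ |
| Gao et al., greedy version | Polynomial | As low as about $1/\Delta$ |
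| Off-line partition (folklore, spot users) | Polynomial | $\max\{1/\chi,\ 1/(2\sqrt{\lvert V\rvert})\}$ |
| This paper | Linear | $\Omega(\log\log\chi/\log^2\chi)$ |

The positive results below hold under Assumptions 1 and 2. They carry an additive error when the quality is continuous.

- *A guarantee for every user.* Any policy can be replaced by a reserve policy that gives each user the stated fraction of its former value and no more spectrum in expectation (Theorem 1).
- *A polylogarithmic welfare ratio.* The same order holds for the total gain, with any number of soft and hard contracts (Theorem 2).
- *Tightness.* One-round priority policies with polynomially many tables cannot achieve a better order (Theorem 3). Under arbitrary correlation, a polynomial loss is unavoidable unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Proposition 2).

The improvement concerns polynomial on-line time on general graphs. It is asymptotic, and we have not optimized the constants.

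Section 2 reviews related work, and Sections 3 and 4 give the model. Sections 5 and 6 describe the off-line and on-line stages. Section 7 bounds the welfare loss, and Section 8 concludes. Proofs are in the Appendix.

## 2. Literature Review

### 2.1. Allocation on Conflict Graphs

Without preprocessing, approximating MWIS within $|V|^{1-\epsilon}$ is NP-hard for every $\epsilon>0$ (Zuckerman 2007). Hardness at large degree persists under i.i.d. exponential weights (Gamarnik et al. 2014). Good guarantees are known under local restrictions such as small inductive independence number (Hoefer and Kesselheim 2012, Göbel et al. 2014). These cover common geometric interference models, where they can be stronger than ours.

With preprocessing, the best guarantees known to us for general graphs come from partition arguments of the kind in Halldórsson (2000). A fractional coloring gives $1/\chi$. Alternatively, remove independent sets larger than $\sqrt{|V|}$ for as long as possible. The best of these sets and the single users then gives $1/(2\sqrt{|V|})$. We know of no earlier polylogarithmic guarantee with polynomial on-line time on arbitrary graphs.

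### 2.2. Selection under Uncertainty

Polylogarithmic guarantees for sequential selection under arbitrary downward-closed constraints are due to Rubinstein (2016) and Rubinstein and Singla (2026). Their algorithms optimize over the feasible sets during the run, so they do not remove the computational obstacle. Zhang (2026) gives tight bounds for such problems, including the free-order prophet problem.

Our Lemma 1 is in the spirit of this work. The idea that selecting a small fraction of an optimum reveals little comes from Rubinstein, and handling large values first is the principle of Rubinstein and Singla. Freezing a simulated adaptive run is the method of Gupta et al. (2017). Lemma 2 is a probabilistic relative of the graph container argument of Kleitman and Winston (1982). Our contribution is to combine these ideas into static reserves with a tight bound in terms of $\chi$.

## 3. System Model

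The users are $V=\mathcal M\cup\mathcal N$, with spot users $\mathcal M$ and contract users $\mathcal N$. A period has $S$ spectrums, each idle with probability $\rho$. An idle spectrum may be given to any independent set of the conflict graph $G=(V,\mathcal E)$.

For $x\in\mathbb R^V$, let $\alpha(x)$ be the maximum of $\sum_{i\in I}x_i$ over independent sets $I$, including the empty set. The only property of $\chi\ge1$ that our guarantees use is

$$\alpha(x)\ge\frac1\chi\sum_i x_i\qquad\text{for }x\ge0. \tag{1}$$

Spot user $m$ has valuation $v_m$. Contract user $n$ has valuation $u_n$, demand $D_n>0$, payment $B_n$ and preference parameter $\tau_n\in[0,1]$. The penalty for expected delivery $d$ is

- $\mathrm{Pen}_n(d)=\widehat P_n(D_n-d)^+$ for a soft contract;
- $\mathrm{Pen}_n(d)=\widehat B_n\mathbf 1\{d<D_n\}$ for a hard contract.

Here $\widehat P_n,\widehat B_n\ge0$. Define the *weights*

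$$w_m=v_m,\qquad w_n=(1-\tau_n)u_n+\tau_n\widehat P_n\mathbf 1\{n\text{ is soft}\}.$$

**Assumption 1.** Valuations are nonnegative and have finite means. The valuation vectors are i.i.d. across spectrums and independent of availability, and their distribution is known.

**Assumption 2.** The weights are independent given a common quality $q$, which the regulator need not observe. Moreover, one of the following holds.

(a) The quality takes at most $Q$ values. In this case put $\delta=0$.

(b) The quality is real, each $w_i$ is stochastically nondecreasing in $q$, and $w_i\le\bar w$. In this case fix any $\delta\in(0,\bar w]$ and put $Q=\lceil25|V|^5(\bar w/\delta)^2\rceil$.

Case (a) with $Q=1$ contains the product distribution that Gao et al. use to formulate their stochastic problem. Case (b) covers their common-quality model when valuations are bounded and increase with quality, and the user-specific factors are independent.

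## 4. Problem Formulation

A *policy* $A$ maps the information about an idle spectrum, possibly at random, to an independent set. Write

$$P_i(A)=\Pr(i\in A),\qquad U_i(A)=\mathbb E[w_i\mathbf 1\{i\in A\}],\qquad d_n=\rho SP_n(A).$$

A policy is *feasible* if $d_n\le D_n$ for all $n$. The expected spectrum efficiency maximization problem of Gao et al. maximizes, over feasible policies,

$$W(A)=\rho S\,\mathbb E\Big[\sum_{m\in A\cap\mathcal M}v_m+\sum_{n\in A\cap\mathcal N}(1-\tau_n)u_n\Big]+\sum_n\tau_n\big(B_n-\mathrm{Pen}_n(d_n)\big).$$

Let $W^*$ be the optimum and $W_0$ the welfare of never allocating. The *gain* of a feasible policy is

$$W(A)-W_0=\rho S\sum_iU_i(A)+\sum_{n\text{ hard}}\tau_n\widehat B_n\mathbf 1\{d_n=D_n\}. \tag{2}$$

If no penalty can exceed its contract's payment, then $W_0\ge0$. A ratio for the gain then implies the same ratio for $W$.

## 5. Off-line Reserve Policy

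### 5.1. Allocation Strategy Reduction

**Definition 1 (Reserve Table).** A table is a vector $r\in[0,\infty]^V$. Given $x\in\mathbb R^V$, user $i$ is *active* if $x_i\ge r_i$. It is a *winner* if it is active and has a larger $x$-value than every active neighbor, with ties broken by index. The *score* of the table is

$$\Psi(r;x)=\sum_{i\text{ active}}x_i-\sum_{\{i,j\}\in\mathcal E:\ i,j\text{ active}}\min(x_i,x_j).$$

The winners form an independent set. Every active non-winner is the losing end of some edge, and that edge's term cancels its own. Hence

$$\sum_{i\text{ winner}}x_i\ge\Psi(r;x). \tag{3}$$

**Definition 2 (Reserve Policy).** A *rule* consists of vectors $\mu,\lambda\ge0$ and at most $Q$ tables. It sets $x_i=\mu_iw_i-\lambda_i$ and serves the winners of its highest-scoring table, with ties broken by table index. A *reserve policy* draws a rule from a fixed finite distribution, independently of the bids.

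### 5.2. Existence of Good Tables

We find a table by revealing a small part of a simulated optimal allocation. Let $Z_1,\dots,Z_K$ be independent Bernoulli variables with means $p_e>0$, attached to the vertices (*items*) of an auxiliary graph. Let $R\subseteq\{e:Z_e=1\}$ be a random independent set of that graph.

Reveal each member of $R$ by an independent coin of probability $\varepsilon\in(0,1/2)$, and let $Y_e$ indicate that $e$ is revealed. Fix $L\ge3$ and put

$$\pi_e=\Pr(e\in R),\qquad a_e=\Pr(e\in R\mid Y_1,\dots,Y_{e-1}),\qquad\hat a_e=\min(a_e,Lp_e).$$

**Lemma 1 (Information Loss).** *For every $k\le K$,*

$$\sum_{e\le k}\mathbb E[a_e-\hat a_e]\le\frac{\varepsilon}{(1-2\varepsilon)\ln L}\sum_{e\le k}\Big(\pi_e\ln\chi+\frac{p_e}\chi\Big).$$

Intuitively, a sparse revelation seldom lifts a posterior far above its prior. Most of the posterior mass can therefore be reproduced, after scaling by $1/L$, from fresh valuations.

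**Lemma 2 (Interference Loss).** *Let $H_e=\varepsilon\sum_{f<e,\,f\sim e}a_f$, where $\sim$ denotes adjacency. Then*

$$\mathbb E[\hat a_eH_e]\le\pi_e\big(\ln(L\chi)-1\big)+\frac{p_e}\chi .$$

An item with many likely neighbors would almost certainly have seen one of them revealed, and would then have posterior zero. The remaining items thus face little interference.

Balancing the two losses gives the central estimate. Throughout, put

$$\ell=3+\ln\chi,\qquad c=\frac{\ln\ell}{\ell^2}.$$

**Lemma 3 (Single Table).** *If the $x_i\ge0$ are independent and finitely supported, some table satisfies*

$$\mathbb E\Psi(r;x)\ge\frac c{48}\,\mathbb E\alpha(x).$$

*Each $r_i$ can be taken to be $\infty$ or a positive support point of $x_i$.*

The simulation is needed only in the proof. The regulator can simply maximize $\mathbb E\Psi(r;x)$, which is an explicit sum of vertex and edge terms.

**Lemma 4 (Hidden Quality).** *Under Assumptions 1 and 2, for any $\mu\in[0,1]^V$ and $\lambda\ge0$ there are tables $r^1,\dots,r^Q$ such that, with $x_i=\mu_iw_i-\lambda_i$,*

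$$\mathbb E\max_j\Psi(r^j;x)\ge\frac c{49}\,\mathbb E\alpha(x)-\delta.$$

### 5.3. The Reserve Policy

A separation argument, in the manner of Carr and Vempala (2002), turns this into a guarantee for all users at once.

**Theorem 1 (Reserve Policy).** *Suppose Assumptions 1 and 2 hold. For every conflict graph and every policy $A^*$, there is a reserve policy $A$ with at most $2|V|+1$ rules such that, for every user $i$,*

$$P_i(A)\le P_i(A^*)\qquad\text{and}\qquad U_i(A)\ge\frac{\ln\ell}{50\,\ell^2}\,U_i(A^*)-\delta.$$

In particular, $A$ is feasible whenever $A^*$ is. One may take $A^*$ to be the MWIS policy of Gao et al.

## 6. On-line Mechanism

**Mechanism 1 (Reserve Auction).** For each idle spectrum:

- Draw a rule and compute $x$ from the reported weights.
- Serve the winners of the highest-scoring table.
- Charge each served user the infimum of the weight reports at which it would be served.

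As in Gao et al., incentives are considered spectrum by spectrum, with $w_i$ as the value of being served. Running times count arithmetic operations.

**Proposition 1.** *For every draw of the rule, truthful reporting is a dominant strategy and gives nonnegative utility. The allocation takes $O(Q(|V|+|\mathcal E|))$ time, and the payments take time polynomial in $Q$ and $|V|$.*

Critical prices matter here, since VCG-style payments need not make a greedy rule truthful (Lehmann et al. 2002). On a path with weights $2,3,2$, the VCG-like mechanism of Gao et al. serves the middle user and charges it $4$.

## 7. Welfare Loss Analysis

### 7.1. Achievable Performance Ratio

**Theorem 2 (Welfare Ratio).** *Suppose Assumptions 1 and 2 hold. For every conflict graph and any mix of soft and hard contracts, some feasible reserve policy with at most $2|V|+1$ rules satisfies*

$$W(A)-W_0\ \ge\ \frac{\ln\ell}{51\,\ell^2}\,(W^*-W_0)-\rho S|V|\delta.$$

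The last term vanishes in case (a). The guarantee concerns welfare net of penalties, so the policy may leave contracts unfilled, as the model allows.

### 7.2. Tightness of the Ratio

In a *one-round table*, each user maps its own weight to a priority or abstains. A participating user is served exactly when its priority beats those of all participating neighbors, with ties broken by index. A *one-round policy* draws a list of such tables independently of the bids, and may choose among them after seeing all bids. Reserve policies are of this form.

**Theorem 3 (Tightness).** *For every large integer $h$, there is a pure spot market with $|V|=2^{5h}$, $2^h\le\chi\le4^h$ and i.i.d. binary valuations in which every one-round policy with lists of at most $\exp(|V|^{1/5})$ tables satisfies*

$$\frac{W(A)}{W^*}=O\Big(\frac{\log\log\chi}{\log^2\chi}\Big).$$

### 7.3. Role of the Assumptions

By Zuckerman's theorem, the off-line stage cannot run in polynomial time unless $\mathrm P=\mathrm{NP}$, even with deterministic valuations. Some restriction on correlation is also needed.

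**Proposition 2.** *Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, there is $\gamma>0$ such that polynomial-size circuits cannot achieve ratio $|V|^{-\gamma}$ in all pure spot markets with arbitrarily correlated binary valuations. This holds even if the circuit may depend on the graph and the distribution.*

## 8. Conclusion

Under independent valuations, off-line computation can replace the MWIS step of the hybrid market by reserve prices and one round of local comparisons. The worst-case loss factor of this approach is $\Theta(\log^2\chi/\log\log\chi)$. Whether other polynomial-time on-line rules can do better remains open.

## Appendix

### A.1. Proof for Lemma 1

Let $\varphi(u,v)=u\ln(u/v)-u+v\ge0$. The binary relative entropy is $\mathrm{kl}(u,v)=\varphi(u,v)+\varphi(1-u,1-v)$. Write $Y_{<e}=(Y_1,\dots,Y_{e-1})$ and $Z_{>e}=(Z_{e+1},\dots,Z_k)$, and put

$$b_e=\Pr(e\in R\mid Y_{<e},Z_{>e})\ \le\ z_e=\Pr(Z_e=1\mid Y_{<e},Z_{>e}).$$

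Let $I$ denote mutual information. Since $Z_e$ is independent of $Z_{>e}$,

$$J:=\sum_{e\le k}\mathbb E\,\mathrm{kl}(z_e,p_e)=\sum_{e\le k}I(Z_e;Y_{<e}\mid Z_{>e})<\infty.$$

Two applications of the chain rule give the sum identity of Csiszár and Körner (1978):

$$J=\sum_{f<e\le k}I(Z_e;Y_f\mid Y_{<f},Z_{>e})=\sum_{f\le k}I(Z_{>f};Y_f\mid Y_{<f}).$$

The $f$th term equals $\mathbb E\,\mathrm{kl}(\varepsilon b_f,\varepsilon a_f)$. It is at most $\mathbb E\,\mathrm{kl}(\varepsilon b_f,\varepsilon p_f/\chi)$, because the difference is $\mathbb E\,\mathrm{kl}(\varepsilon a_f,\varepsilon p_f/\chi)\ge0$.

For $u,v\le\varepsilon$ we have $\mathrm{kl}(u,v)\le\varphi(u,v)/(1-\varepsilon)$. Indeed, both sides and their $u$-derivatives vanish at $u=v$, and the second derivatives satisfy $1/(u(1-u))\le1/(u(1-\varepsilon))$. As $\varphi$ is homogeneous,

$$J\le\frac{\varepsilon}{1-\varepsilon}\sum_{f\le k}\mathbb E\Big[b_f\ln\chi+\frac{p_f}\chi+b_f\ln\frac{b_f}{p_f}-b_f\Big].$$

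If $b_f\le p_f$, the last two terms have a nonpositive sum. Otherwise their sum is at most $\varphi(b_f,p_f)\le\varphi(z_f,p_f)$. In both cases it is at most $\mathrm{kl}(z_f,p_f)$. These bounds sum to $J$ in expectation, and rearranging gives

$$J\le\frac{\varepsilon}{1-2\varepsilon}\sum_{f\le k}\Big(\pi_f\ln\chi+\frac{p_f}\chi\Big).$$

Finally, $\varphi(\cdot,p)$ is convex and nonnegative, with slope $\ln L$ at $Lp$. So $\varphi(z,p)\ge(z-Lp)^+\ln L$. Since $a_e\le\mathbb E[z_e\mid Y_{<e}]$, Jensen's inequality yields

$$\sum_{e\le k}\mathbb E(a_e-Lp_e)^+\le\sum_{e\le k}\mathbb E(z_e-Lp_e)^+\le\frac J{\ln L}.\qquad\square$$

### A.2. Proof for Lemma 2

Let $\Omega_e$ be the event that no earlier neighbor of $e$ is revealed. Then

$$\mathbf 1_{\Omega_e}\exp(H_e)=\prod_{f<e,\,f\sim e}(1-Y_f)\exp(\varepsilon a_f).$$

Given $Y_{<f}$, the $f$th factor has mean $(1-\varepsilon a_f)\exp(\varepsilon a_f)\le1$. So the product has mean at most one.

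Outside $\Omega_e$ we have $a_e=0$, because $R$ is independent. Put $t=\ln(L\chi)-1\ge0$. From $H_e\le t+\exp(H_e-t-1)$ we obtain

$$\hat a_eH_e\le t\,a_e+\frac{p_e}\chi\,\mathbf 1_{\Omega_e}\exp(H_e).$$

Taking expectations proves the lemma. $\square$

### A.3. Proof for Lemma 3

For each user $i$ and each positive support point $s$ of $x_i$, create an item $e$ owned by $i$, with $s_e=s$ and $p_e=\Pr(x_i=s)$. Order the items so that $s_1\ge\dots\ge s_K$. Two items are adjacent when their owners are adjacent in $G$. In particular, items with the same owner are not adjacent. On the box $0\le y_e\le p_e$, define

$$F(y)=\sum_es_ey_e\Big(1-\sum_{f<e,\,f\sim e}y_f\Big).$$

*Step 1: the simulated market.* Take independent Bernoulli variables $Z_e$ with means $p_e$, and let $\hat x_i=\sum_{e\text{ owned by }i}s_eZ_e$. If $g$ is convex on $[0,\infty)$, then $g-g(0)$ is superadditive. Thus

$$\mathbb Eg(\hat x_i)\ge g(0)+\sum_{e\text{ owned by }i}p_e\big(g(s_e)-g(0)\big)=\mathbb Eg(x_i).$$

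Since $\alpha$ is convex, replacing the independent coordinates one at a time gives $\mathrm{OPT}:=\mathbb E\alpha(\hat x)\ge\mathbb E\alpha(x)$.

Choose an MWIS for $\hat x$, and let $R$ consist of its users' items with $Z_e=1$. Then $R$ is independent and $\sum_es_e\pi_e=\mathrm{OPT}$. By (1), $\sum_es_ep_e\le\chi\,\mathrm{OPT}$.

*Step 2: a good point of the box.* Multiply the $k$th inequality of Lemma 1 by $s_k-s_{k+1}\ge0$, where $s_{K+1}=0$, and sum over $k$. This gives

$$\sum_es_e\mathbb E\hat a_e\ge\mathrm{OPT}\Big(1-\frac{\varepsilon(1+\ln\chi)}{(1-2\varepsilon)\ln L}\Big).$$

Lemma 2 gives $\sum_es_e\mathbb E[\hat a_eH_e]\le\mathrm{OPT}\ln(L\chi)$.

The random point $y_e=\hat a_e/L$ lies in the box and satisfies $\sum_{f<e,f\sim e}y_f\le H_e/(\varepsilon L)$. Therefore

$$\mathbb EF(y)\ge\frac{\mathrm{OPT}}L\Big(1-\frac{\varepsilon(1+\ln\chi)}{(1-2\varepsilon)\ln L}-\frac{\ln(L\chi)}{\varepsilon L}\Big).$$

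Choose $\varepsilon=\ln\ell/(3\ell)$ and $L=16\ell^2/\ln\ell$. Since $\ell\ge3$, we have $1\le\ln\ell\le\min(3\ell/8,\sqrt\ell)$. It follows that

$$\varepsilon\le\tfrac18,\qquad\ln L\ge\tfrac32\ln\ell,\qquad\ln(L\chi)\le\ell+2\ln\ell\le\tfrac74\ell,\qquad\varepsilon L=\tfrac{16}3\ell.$$

The two subtracted terms are thus at most $8/27$ and $21/64$, both below $1/3$. So some point of the box has $F(y)\ge\mathrm{OPT}/(3L)=(c/48)\,\mathrm{OPT}$.

*Step 3: rounding to reserves.* The function $F$ is affine in the block of coordinates owned by one user. The coefficient of $y_e$ is

$$s_e\Big(1-\sum_{f\sim e}\min(1,s_f/s_e)\,y_f\Big).$$

All items in the block have the same neighbors, so the bracket is nondecreasing in $s_e$. The items with positive coefficient are therefore those with $s_e\ge r_i$, where $r_i$ is a support point or $\infty$.

Set $y_e=p_e$ for these items and $y_e=0$ for the rest of the block. This does not decrease $F$. After treating every user once, independence gives $F(y)=\mathbb E\Psi(r;x)$. $\square$

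### A.4. Proof for Lemma 4

Write $\nu=|V|$. Round each $x_i^+$ down to a finite grid $\{0,\eta,\dots,k\eta\}$, and call the result $x'$. If the finite entries of $r$ are positive grid points, then $x$ and $x'$ have the same active users. Hence

$$|\Psi(r;x)-\Psi(r;x')|\le\nu\|x^+-x'\|_1,\qquad0\le\alpha(x)-\alpha(x')\le\|x^+-x'\|_1. \tag{4}$$

*Case (a).* Condition on a value of $q$. If the conditional mean of $\alpha(x)$ is zero, use the table with all entries infinite. Otherwise apply Lemma 3 to $x'$. The errors in (4) tend to zero in mean as $\eta\to0$ and $k\eta\to\infty$. So a fine enough grid gives a table with conditional ratio at least $c/49$.

*Case (b).* Here $x_i^+\le\bar w$. Take $\eta=\delta/(4\nu^2)$ and $k=\lfloor\bar w/\eta\rfloor$. The two errors in (4) then total at most $\delta/2$.

The function $\sigma(q)=\sum_i\mathbb E[x_i'\mid q]/\eta$ is nondecreasing, with values in $[0,\nu k]$. For $q<q'$, couple the two conditional laws of $x'$ monotonically, coordinate by coordinate. The two vectors differ with probability at most $\sigma(q')-\sigma(q)$.

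Group the qualities by $\lfloor\sigma(q)/\kappa\rfloor$, where $\kappa=\delta/(6\nu^2\bar w)$. There are at most $1+\nu k/\kappa\le Q$ groups. In each group, use the table that Lemma 3 gives for one representative. We have $|\Psi|\le\nu^2\bar w$ and $0\le\alpha\le\nu\bar w$. So moving from the representative to another member changes the conditional mean of $\Psi(r;x')-(c/48)\alpha(x')$ by at most $3\nu^2\bar w\kappa=\delta/2$.

In both cases, the highest score is at least the score of the table assigned to the true quality. Averaging over $q$ completes the proof. $\square$

### A.5. Proof for Theorem 1

Write $U^*=U(A^*)$ and $P^*=P(A^*)$. Give infinite reserves to users with $U_i^*=0$ and delete them, which preserves (1). We may then assume $U_i^*>0$ and $P_i^*>0$ for all $i$.

Let $\mathcal C\subset\mathbb R^{2|V|}$ be the convex hull of the vectors $(U,P)$ of single rules. Let

$$\mathcal T=\{(U,P):U_i>\tfrac c{50}U_i^*-\delta\ \text{ and }\ P_i<P_i^*\ \text{ for all }i\}.$$

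Suppose these convex sets are disjoint. Then some $(\mu,\lambda)\ne0$ satisfies

$$\sup_{\mathcal C}(\mu\cdot U-\lambda\cdot P)\le\inf_{\mathcal T}(\mu\cdot U-\lambda\cdot P).$$

The rule that serves nobody makes the left side nonnegative. This forces $\mu,\lambda\ge0$ and $\mu\ne0$. Scale so that $\max_i\mu_i=1$. The right side is then at most $\frac c{50}\mu\cdot U^*-\lambda\cdot P^*-\delta$.

Now take the rule of Lemma 4 for this $(\mu,\lambda)$. By (3), and because $A^*$ is always independent, it has

$$\mu\cdot U-\lambda\cdot P\ge\tfrac c{49}\,\mathbb E\alpha(x)-\delta\ge\tfrac c{49}(\mu\cdot U^*-\lambda\cdot P^*)-\delta.$$

This is strictly larger than that bound, since $\mu\cdot U^*>0$ and $c<1$. The contradiction shows that $\mathcal C$ meets $\mathcal T$. By Carathéodory's theorem, a common point is a mixture of at most $2|V|+1$ rules. $\square$

### A.6. Proof for Proposition 1

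We follow the argument of Mu'alem and Nisan (2008) for maxima of bitonic algorithms. Fix the rule and the other users' bids.

For each table, user $i$ wins on an upper interval of values of $x_i$, and the score is strictly increasing there. Below that interval the score is nonincreasing. To see this, note that the terms involving $i$ vanish while $i$ is inactive. When $i$ is active and loses, its highest active neighbor $j^*$ has $x_{j^*}\ge x_i$. Those terms then equal $-\sum_{j\ne j^*}\min(x_i,x_j)$, summed over active neighbors, which is nonpositive and nonincreasing.

Suppose $i$ is served under table $r$, and raise $x_i$. The score of $r$ strictly increases. The score of any table under which $i$ now loses has not increased, so no such table is chosen. The allocation is therefore monotone in $w_i$. Critical prices then give truthfulness and nonnegative utility (Myerson 1981).

Evaluating a table takes one pass over the vertices and edges. As a function of $x_i$, each score is piecewise linear with at most $|V|+1$ pieces. So the critical value is found among polynomially many breakpoints and crossings. $\square$

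### A.7. Proof for Theorem 2

Let $A^*$ be optimal, and let $g_1$ and $g_2$ be the two terms of its gain in (2). Theorem 1 gives a feasible reserve policy with gain at least $(c/50)g_1-\rho S|V|\delta$.

The vector $P(A^*)$ is a mixture of indicator vectors of at most $|V|+1$ independent sets. Each such set is served by a rule with $\mu=\lambda=0$, reserve $0$ on the set, and reserve $\infty$ elsewhere. This mixture makes the same expected deliveries as $A^*$. It is therefore feasible and has gain at least $g_2$.

Take the better of the two policies. The claim follows from

$$\max\{cg_1/50,\ g_2\}\ge\frac{c\,(g_1+g_2)}{50+c}\ge\frac c{51}(g_1+g_2).\qquad\square$$

### A.8. Proof for Theorem 3

Equip $\mathbb F_2^{2h}$ with a nondegenerate alternating form, and join $u$ and $v$ when $\langle u,v\rangle=1$. Each vertex independently has valuation $1$ with probability $p=2^{-h}$, and valuation $0$ otherwise.

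An independent set spans a subspace on which the form vanishes. The maximal such subspaces, called Lagrangians, have dimension $h$. So the independence number is $2^h$, and $2^h\le\chi\le4^h$. The market consists of $C=2^{3h}$ disjoint copies of this graph.

*Step 1: the optimum in one copy.* We use the standard count of $\prod_{i=1}^h(2^i+1)$ Lagrangians. A given $j$-dimensional subspace of a Lagrangian lies in $\prod_{i=1}^{h-j}(2^i+1)$ of them. For independent uniform Lagrangians $\Lambda$ and $\Lambda'$, a union bound over the $j$-dimensional subspaces of $\Lambda$ gives

$$\Pr\big(\dim(\Lambda\cap\Lambda')=j\big)\le\prod_{i=1}^j\frac{2^{h-j+i}-1}{(2^i-1)(2^{h-j+i}+1)}\le2^{-j(j-1)/2}.$$

Put $s=\lfloor h^2/(40\log_2h)\rfloor$. Let $X$ count the pairs $(\Lambda,T)$ in which $T$ is an $s$-subset of the Lagrangian $\Lambda$ and all valuations in $T$ equal one. Then

$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\mathbb E\,p^{-|T\cap T'|},$$

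where $T$ and $T'$ are independent uniform $s$-subsets of $\Lambda$ and $\Lambda'$.

Use $p^{-t}\le\sum_k\binom tkp^{-k}$. Given intersection dimension $j$, the last expectation is at most

$$\sum_{k=0}^sp^{-k}\binom{2^j}k\Big(\frac s{2^h}\Big)^{2k}\le\sum_{k=0}^s\frac{(s^22^{j-h})^k}{k!}.$$

For $j\le h/2$ and large $h$, this is at most $3$. For every $j$, it is at most $3s^{2s}\le3\cdot2^{h^2/10}$. The event $j>h/2$ has probability at most $h2^{-h(h-2)/8}\le2^{-h^2/10}$ for large $h$.

Hence $\mathbb EX^2\le6(\mathbb EX)^2$, and Cauchy–Schwarz gives $\Pr(X>0)\ge1/6$. The expected optimum in one copy is at least $s/6$.

*Step 2: one table in one copy.* Making users of valuation zero abstain cannot reduce the served weight. A table then becomes a fixed ordered list. A listed user is served when it has valuation one and no earlier listed neighbor does.

Let $T$ be the first $m$ listed users, and put $g(v)=\sum_{u\in T}(-1)^{\langle u,v\rangle}$. Orthogonality of characters gives $\sum_vg(v)^2=4^hm$. A vertex with fewer than $m/4$ neighbors in $T$ has $g(v)>m/2$, so there are at most $4^{h+1}/m$ such vertices.

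For $m=2^{h+k}$, the positions in $(m,2m]$ therefore contribute at most

$$p\,\frac{4^{h+1}}m+pm\exp(-pm/4)=4\cdot2^{-k}+2^k\exp(-2^k/4)$$

in expectation. The sum over $k\ge0$ is less than $13$, and the first $2^h$ positions contribute at most $1$. So a table earns at most $14$ per copy in expectation.

*Step 3: many tables.* Condition on the list of $Q'$ tables, where $\ln Q'\le2^h$. Each table's earnings are a sum of $C$ independent variables in $[0,2^h]$. By Hoeffding's lemma, the expected maximum over the list is at most

$$14C+2^h\sqrt{C\ln Q'/2}\le15C.$$

The welfare ratio is thus at most $90/s=O(\log h/h^2)$. $\square$

### A.9. Proof for Proposition 2

A 3SAT *factor graph* specifies the variables of each clause but not their signs. Feige and Jozeph (2012, Theorem 3) give a constant $\beta<1$ and a family of factor graphs, polynomially many of each size, with the following property. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, polynomial-size circuits cannot distinguish satisfiable sign patterns from *bad* ones, in which at most a $\beta$ fraction of the clauses can be satisfied. We amplify this gap using the graph of Feige et al. (1996) and random products as in Berman and Schnitger (1992).

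Fix such a factor graph with a large number $m$ of clauses, and put $k=\lceil\ln m/\ln(1/\beta)\rceil$. Draw $m^2$ independent uniform $k$-tuples of clauses. For a fixed bad pattern and a fixed assignment, the number of fully satisfied tuples has mean at most $m$. By Chernoff's bound, it reaches $7m$ with probability at most $2^{-7m}$. There are at most $2^{6m}$ such pairs, so we can fix tuples for which this never happens.

Create one user for each tuple and each assignment to its variables. Join two users when their assignments disagree. This graph does not depend on the signs, and $|V|\le m^28^k\le m^b$ for a constant $b$.

A sign pattern gives valuation one to the users whose assignment satisfies their tuple, and zero to the others. The MWIS has weight $m^2$ for satisfiable patterns and less than $7m$ for bad ones.

Put $\gamma=1/(2b)$, and suppose ratio $|V|^{-\gamma}$ were always achievable. For any distribution on satisfiable patterns, some polynomial-size circuit would earn at least $m^{3/2}$ in expectation. It would then reach weight $7m$ with probability at least $1/m$.

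Apply this repeatedly to the uniform distribution on the satisfiable patterns for which no circuit chosen so far reaches $7m$. There are at most $2^{3m}$ patterns, so $3m^2$ circuits cover them all. Accept a pattern when one of these circuits returns an independent set of weight at least $7m$. This is a polynomial-size distinguisher, a contradiction. $\square$
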